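\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assump}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Sharp gain thresholds under fast sampling]{Sharp gain thresholds for uniform-in-time bounds in stochastic hybrid systems with contractive drift and fast periodic sampling}
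\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much feedback gain the uniform-in-time limit theorems of Dhama and Spiliopoulos can tolerate. The model is a stochastic differential equation in $\BR^n$ with a $\lambda$-contractive drift of polynomial growth, a Lipschitz feedback $\kappa$ that is sampled with period $\delta$ and held, and noise of size $\eps$ with a bounded Lipschitz coefficient. Their theorems require $\kappa$ to be bounded, with Lipschitz constant below $\lambda/2$. We attach to $\kappa$ an explicit number $\Gamma_\kappa$. When the closed loop is contractive and $\Gamma_\kappa<\lambda$, we prove the uniform-in-time Law of Large Numbers ({\sc lln}) and, under a smoothness assumption, the Central Limit Theorem ({\sc clt}). For $n\ge2$ this threshold cannot be raised. We give one analytic drift, and linear feedbacks with any prescribed value $\Gamma_\kappa\ge\lambda$, such that the closed loop is contractive but the state tends to infinity in probability, for every $\eps>0$ and every small $\delta>0$. In particular, for $n\ge2$ the stabilizing feedback $-Kx$ admits uniform-in-time bounds for all such drifts if and only if $K<K_*\lambda$, where $K_*=4.6033\ldots$. For $n=1$ every $K\ge0$ does.
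\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the long-time behavior of the controlled stochastic differential equation ({\sc sde})
\begin{equation}\label{E:SDE}
dX_t^{\eps,\delta}=\left\{f(X_t^{\eps,\delta})+\kappa(X_{\pi_\delta(t)}^{\eps,\delta})\right\}dt+\eps\sigma(X_t^{\eps,\delta})\,dW_t,\qquad X_0^{\eps,\delta}=x_0\in\BR^n,
\end{equation}
where $\pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor$ and $W$ is an $n$-dimensional Brownian motion. The vector field $f$ describes a plant. The map $\kappa$ is a feedback law, which a digital controller evaluates once in each period of length $\delta$ and holds until the next evaluation. For small $\eps$ and $\delta$, one expects $X^{\eps,\delta}$ to follow the closed-loop equation
\begin{equation}\label{E:ODE}
\dot x_t=b(x_t),\qquad b\triangleq f+\kappa,
\end{equation}
started from the same point.

Dhama and Spiliopoulos \cite{DS24} proved that this approximation ({\sc lln}) and its first-order correction ({\sc clt}) are uniform in $t\in[0,\infty)$. They assume that $f$ is \emph{$\lambda$-contractive} for some $\lambda>0$, that is,
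\[
\ip{x-y}{f(x)-f(y)}\le-\lambda|x-y|^2,\qquad x,y\in\BR^n,
\]
and that $\kappa$ is bounded, with Lipschitz constant $L_\kappa<\lambda/2$. Their proofs are written for $n=1$, and the version for general $n$ is stated in \cite[Section 2.3]{DS24}. They point out that their moment bound rests on the boundedness of $\kappa$. Their simulations with unbounded feedback, one of which has $L_\kappa>\lambda$, suggest that the theorems hold more widely. It is natural to guess that the size of a Lipschitz feedback is irrelevant as long as $b$ is contractive. The feedback $\kappa(x)=-Kx$, for instance, only strengthens the contraction as $K$ grows, and $\delta$ is sent to zero with $K$ fixed.

We show that this guess is right for $n=1$ and wrong for $n\ge2$, and we find the point at which it fails. For $k\in\BC$, put
\[
\Gamma(k)\triangleq\sup_{\theta\in\BR}\re\Big(k\int_0^1e^{-i\theta s}\,ds\Big).
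\]
From this function we build a number $\Gamma_\kappa\le L_\kappa$, the \emph{sampled gain} of $\kappa$. It is zero for bounded $\kappa$, and it equals $\Gamma(k)$ for the feedback $\kappa(z)=kz$ on $\BC=\BR^2$. Suppose that $f$ is $\lambda$-contractive with a polynomially growing local Lipschitz constant, that $\kappa$ and $\sigma$ are Lipschitz, and that $\sigma$ is bounded. Theorem \ref{T:Upper} states that, if $b$ is contractive and $\Gamma_\kappa<\lambda$, then for each $p\ge1$ and all small $\eps,\delta$,
\[
\sup_{t\ge0}\BE\big[|X_t^{\eps,\delta}-x_t|^p\big]\le C(\eps+\delta)^p.
\]
The {\sc clt} holds too, under a smoothness assumption. Theorem \ref{T:Lower} is the matching counterexample. It uses the $\lambda$-contractive planar drift
\begin{equation}\label{E:f-lambda}
f_\lambda(z)\triangleq\big(-\lambda-\ell^{-2}+i\,\ell\sin\ell\big)z,\qquad \ell=\ell(|z|)\triangleq\big(2+\log(1+|z|^2)\big)^{1/4},
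\end{equation}
with $\sigma=I$ and any feedback $kz$ such that $\Gamma(k)\ge\lambda$ and $k\ne\lambda$. For every $\eps>0$ and every small $\delta>0$,
\[
|X_t^{\eps,\delta}|\longrightarrow\infty\quad\text{in probability as }t\to\infty.
\]
This happens, for example, when $\lambda=1$ and $\kappa(z)=-5z$. The plant alone contracts at rate $1$ and the closed loop contracts at rate $6$, yet the sampled system has no invariant probability measure, however fast the sampling is.

Together, the two theorems give necessary and sufficient conditions for the uniform-in-time {\sc lln} to hold for all $f,\sigma$ as above and all $\kappa$ in a given class (Corollary \ref{C:Thresholds}):
\begin{center}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Class of feedback laws & $n=1$ & $n\ge2$\\
\hline
$\kappa(x)=-Kx$, $K\ge0$ & every $K$ & $K/\lambda<4.6033\ldots$\\
$-\kappa$ monotone, $L_\kappa\le L$ & every $L$ & $L/\lambda<1.3800\ldots$\\
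$L_\kappa\le L$ & $L/\lambda<1$ & $L/\lambda<1$\\
\hline
\end{tabular}
\medskip
\end{center}

The obstruction is rotation. If the plant turns the state by more than half a revolution during one period, a held control that initially points inward can push outward on average. A contractive drift can rotate at every speed, provided the speed changes slowly with $\log|z|$, and the noise eventually finds the harmful speed. The harder task is to show that no nonlinear contractive plant is worse than a rigid rotation. The state may move by its own size within one period, so there is no expansion in $\delta$ to use. We observe instead that the correlations along an orbit of a contraction have bounded variation in time. This lets us replace an average over sampling instants by an average over all times, to which Plancherel's theorem applies.

Limit theorems for \eqref{E:SDE} on bounded time intervals were obtained in \cite{DP23}, and for random sampling in \cite{IK26}. The preservation of stability under fast sampling is a classical subject; see, e.g., \cite{NTC09,Mao13}. For deterministic, globally Lipschitz systems, \cite{CBD25} proves exponential stability for small $\delta$ when the closed loop is contractive, and for all $\delta$ under a small-gain condition that here reads $L_\kappa<\lambda$. The cases of Theorem \ref{T:Upper} in which $f$ is globally Lipschitz or $L_\kappa<\lambda$ are stochastic counterparts of those facts. Our contribution is the range $\Gamma_\kappa<\lambda\le L_\kappa$ for non-Lipschitz $f$, together with its optimality. For general nonlinear stochastic plants a sampled loop can even explode, and \cite{SWZ26} studies stabilization with high probability. The Euler scheme is known to lose ergodicity when the discretized term is superlinear \cite{MSH02}, whereas the sampled term in our example is linear. The closest precedent for the example lies in infinite-dimensional linear control, where arbitrarily fast sampling can destroy stability \cite{RT02,LRT03}. Distant annuli play here the role that high modes play there.

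Three ideas in the proofs come from elsewhere. The asymptotic stationarity of orbits of contractions underlies \cite{DS73} and the nonlinear ergodic theorems \cite{BB76}. The encoding of a pair of vectors by a complex number is that of the scaled relative graph \cite{RHY22}. The fact that small strain permits logarithmically large rotation goes back to John \cite{Joh61}. Once moments are bounded, our passage to the {\sc lln} and {\sc clt} follows the scheme of \cite{DS24}.

Section \ref{S:Setup} contains the assumptions, the two theorems and their application to specific classes of feedback. Theorem \ref{T:Upper} is proved in Section \ref{S:Upper}, and Theorem \ref{T:Lower} in Section \ref{S:Lower}. Section \ref{S:Support} proves the comparison between contractive orbits and rotations.

\subsection*{Notation and conventions}
Definitions are marked by $\triangleq$. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm (the Frobenius norm for matrices). We set $|x\wedge e|\triangleq(|x|^2|e|^2-\ip{x}{e}^2)^{1/2}$ and $\|Y\|_p\triangleq(\BE|Y|^p)^{1/p}$. In proofs, $X$ stands for $X^{\eps,\delta}$. Constants $C$ may change between lines and never depend on time. Outside Section \ref{S:Lower}, they do not depend on $\eps$ or $\delta$ either.

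\section{Problem Statement, Main Results and Applications}\label{S:Setup}
\subsection{Problem Statement and Assumptions}
We work with the following conditions, none of which requires $\kappa$ to be bounded.

\begin{assump}\label{A:Plant}
The drift $f$ is $\lambda$-contractive with $\lambda>0$, and there are $C,q>0$ such that $|f(x)-f(y)|\le C(1+|x|^q+|y|^q)|x-y|$ for all $x,y$. The maps $\kappa:\BR^n\to\BR^n$ and $\sigma:\BR^n\to\BR^{n\times n}$ are globally Lipschitz, and $\sigma$ is bounded.
\end{assump}

\begin{assump}\label{A:Loop}
The closed-loop drift $b=f+\kappa$ is $\lambda_0$-contractive for some $\lambda_0>0$.
\end{assump}

\begin{assump}\label{A:Smooth}
The maps $f$ and $\kappa$ are twice differentiable, and their second derivatives grow at most polynomially.
\end{assump}

Under Assumption \ref{A:Plant}, the standard theory of {\sc sde}s with monotone coefficients \cite[Chapter 2]{Mao07} applies on each sampling interval. Hence \eqref{E:SDE} has a unique strong solution, its moments are locally bounded in time, and it has the Markov property at the times $j\delta$.

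We now define the sampled gain. Let
\[
m(\theta)\triangleq\int_0^1e^{-i\theta s}\,ds=u(\theta)-iw(\theta),\qquad u(\theta)\triangleq\frac{\sin\theta}{\theta},\qquad w(\theta)\triangleq\frac{1-\cos\theta}{\theta}.
\]
Note that $m(\theta)=e^{-i\theta/2}u(\theta/2)$. Since $u$ is even and $w$ is odd,
\begin{equation}\label{E:Gamma}
\Gamma(k)=\sup_{\theta\in\BR}\re(k\,m(\theta))=\sup_{\theta\ge0}\big\{u(\theta)\re k+w(\theta)|\im k|\big\}.
\end{equation}
For $x,e\in\BR^n$ and a Lipschitz map $\kappa$, put
\begin{equation}\label{E:Gamma-kappa}
\Gamma(x,e)\triangleq\Gamma\big(\ip{x}{e}+i|x\wedge e|\big),\qquad \Gamma_\kappa\triangleq\limsup_{|x|\to\infty}\frac{\Gamma(x,\kappa(x))}{|x|^2}.
\end{equation}
The function $\Gamma(x,e)$ is continuous, and positively homogeneous in each variable. From $m(0)=1$, $m(2\pi)=0$ and $|m|\le1$ we get
\[
\max\{0,\re k\}\le\Gamma(k)\le|k|,\qquad |\Gamma(x,e)-\Gamma(x,e')|\le|x|\,|e-e'|.
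\]
Thus $0\le\Gamma_\kappa\le L_\kappa$, and $\Gamma_\kappa$ does not change when a bounded map is added to $\kappa$.

Let $\theta_*=4.4934\ldots$ be the first positive root of $\tan\theta=\theta$. At every critical point of $u$ one has $|u|=(1+\theta^2)^{-1/2}$, so $u$ attains its minimum at $\theta_*$. The constants in the table above are
\[
K_*\triangleq-\frac1{u(\theta_*)}=\sqrt{1+\theta_*^2}=4.6033\ldots,\qquad L_*\triangleq\frac1{\max w}=1.3800\ldots.
\]
For $K,L\ge0$ we have $\Gamma(-K)=K/K_*$ and $\Gamma(iL)=L/L_*$.

\subsection{Main Results}
For $\cc\ge0$, let $Z$ be the limiting fluctuation process of \cite{DS24}, given by
\begin{equation}\label{E:Z}
dZ_t=\Big\{Db(x_t)Z_t-\frac{\cc}{2}D\kappa(x_t)b(x_t)\Big\}dt+\sigma(x_t)\,dW_t,\qquad Z_0=0.
\end{equation}

\begin{theorem}[Uniform-in-Time {\sc lln} and {\sc clt}]\label{T:Upper}
Let Assumptions \ref{A:Plant} and \ref{A:Loop} hold, together with one of the following conditions:
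\begin{enumerate}
\item[(a)] $\Gamma_\kappa<\lambda$;
\item[(b)] $f$ is a gradient field (as it always is for $n=1$), or $f$ is globally Lipschitz.
\end{enumerate}
Then for every $x_0$ and $p\ge1$ there are constants $\delta_0,C_{\ref{T:Upper}}>0$ such that, for $0<\eps\le1$ and $0<\delta\le\delta_0$,
\begin{equation}\label{E:LLN}
\sup_{t\ge0}\BE\big[|X_t^{\eps,\delta}-x_t|^p\big]\le C_{\ref{T:Upper}}(\eps+\delta)^p.
\end{equation}
If Assumption \ref{A:Smooth} also holds, the constants can be chosen so that, for every $\cc\ge0$,
\begin{equation}\label{E:CLT}
\sup_{t\ge0}\BE\big[|X_t^{\eps,\delta}-x_t-\eps Z_t|^p\big]\le C_{\ref{T:Upper}}\big(|\delta-\cc\eps|+\eps\sqrt\delta+\eps^2+\delta^2\big)^p.
\end{equation}
\end{theorem}

The right side of \eqref{E:CLT} is $o(\eps^p)$ when $\eps\searrow0$ and $\delta/\eps\to\cc$. A bounded feedback with $L_\kappa<\lambda/2$ satisfies Assumption \ref{A:Loop} and has $\Gamma_\kappa=0$, so the theorem contains the two limit theorems of \cite{DS24} for equation \eqref{E:SDE}. Our second result shows that the threshold in (a) is exact.

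\begin{theorem}[Counterexample at and above the Threshold]\label{T:Lower}
Let $\lambda>0$, and let $k\in\BC$ satisfy $\Gamma(k)\ge\lambda$ and $k\ne\lambda$. On $\BR^2=\BC$, take $f=f_\lambda$ from \eqref{E:f-lambda}, $\kappa(z)=kz$ and $\sigma=I$. Then Assumptions \ref{A:Plant} and \ref{A:Smooth} hold, and there is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$, $\eps>0$ and $M>0$,
\begin{equation}\label{E:Escape}
\lim_{t\to\infty}\ \sup_{x_0\in\BC}\BP\big(|X_t^{\eps,\delta}|\le M\big)=0.
\end{equation}
If $\re k<\lambda$, then Assumption \ref{A:Loop} holds as well and $x_t\to0$, while $\BE|X_t^{\eps,\delta}-x_t|^p\to\infty$ as $t\to\infty$ for every $p>0$.
\end{theorem}

\begin{remark}[Higher dimensions]\label{R:Dim}
For $n\ge3$, write $x=(z,x')\in\BC\times\BR^{n-2}$ and take $f(x)=(f_\lambda(z),-\lambda x')$, $\kappa(x)=(kz,(\re k)x')$ and $\sigma=I$. Then $L_\kappa=|k|$, $\ip{x}{\kappa(x)}=(\re k)|x|^2$ and $|x\wedge\kappa(x)|=|\im k|\,|z|\,|x|$. Hence $\Gamma_\kappa=\Gamma(k)$. The first component is the planar process, so Theorem \ref{T:Lower} carries over.
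\end{remark}

\begin{remark}[Interpretation]
In Theorem \ref{T:Lower}, $\delta_0$ does not depend on $\eps$, so no relation between the two small parameters restores the {\sc lln}. The drift misses condition (b) only narrowly, since $|Df_\lambda(z)|=O((\log|z|)^{1/4})$ at infinity. For $k=-K$, the annuli that trap the process in the proof have radii at least $\exp(c\delta^{-4})$. One should therefore not expect to see the failure in a simulation.
\end{remark}

\subsection{Applications of Theorems \ref{T:Upper} and \ref{T:Lower}}
Fix $n$ and $\lambda>0$. Call a class of Lipschitz feedback laws \emph{admissible} if $\sup_{t\ge0}\BE|X_t^{\eps,\delta}-x_t|\to0$ as $\eps,\delta\searrow0$, for every $\kappa$ in the class, every $x_0$, and all $f,\sigma$ that satisfy Assumption \ref{A:Plant} with this $\lambda$. The scaled relative graph of $\kappa$, in the closed upper half-plane, consists of the numbers
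\[
k_\kappa(x,y)\triangleq\frac{\ip{x-y}{\kappa(x)-\kappa(y)}+i\,|(x-y)\wedge(\kappa(x)-\kappa(y))|}{|x-y|^2},\qquad x\ne y.
\]
Thus $L_\kappa=\sup|k_\kappa|$, and $-\kappa$ is monotone exactly when $\re k_\kappa\le0$.

\begin{corollary}\label{C:Thresholds}
Let $K,L\ge0$.
\begin{enumerate}
\item[(i)] Let $n=2$, and let $G$ be a nonempty compact subset of the closed upper half-plane. The class of all $\kappa$ for which $k_\kappa$ takes values in $G$ is admissible if and only if $\max_G\Gamma<\lambda$.
\item[(ii)] For $n\ge2$, the feedback $-Kx$ is admissible if and only if $K<K_*\lambda$.
\item[(iii)] For $n\ge2$, the class $\{-\kappa\text{ monotone},\ L_\kappa\le L\}$ is admissible if and only if $L<L_*\lambda$.
\item[(iv)] For $n=1$, the classes in {\rm(ii)} and {\rm(iii)} are admissible for all $K$ and $L$.
\item[(v)] For every $n$, the class $\{L_\kappa\le L\}$ is admissible if and only if $L<\lambda$. If $n\ge2$ and $L>\lambda$, there is a failure even among systems that satisfy Assumption \ref{A:Loop}.
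\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $\Gamma(k_\kappa)\le\gamma<\lambda$ everywhere. Taking $y=0$ gives $\Gamma_\kappa\le\gamma$, and $\re k_\kappa\le\gamma$ gives Assumption \ref{A:Loop}. So Theorem \ref{T:Upper}(a) applies. This proves sufficiency in (i), (ii) and (v). For (iii), let $\re k\le0$ and $|k|\le L$. The expression in braces in \eqref{E:Gamma} is at most $Lw(\theta)$ for $\theta\le\pi$, and at most $L|m(\theta)|\le2L/\pi=Lw(\pi)$ for $\theta\ge\pi$. Hence $\Gamma(k)\le L/L_*$, as required. Part (iv) follows from Theorem \ref{T:Upper}(b).

For necessity we take $x_0=0$, so that $x_t\equiv0$ in the examples below. If $f(x)=-\lambda x$, $\kappa(x)=\lambda x$ and $\sigma=I$, then $X_{j\delta}$ is a nondegenerate Gaussian random walk. This settles the first assertion of (v), and (i) when $\lambda\in G$. In the other cases we use Theorem \ref{T:Lower} and Remark \ref{R:Dim}, with $k$ a maximizer of $\Gamma$ on $G$ in (i), $k=-K$ in (ii), and $k=iL$ in (iii). Finally, let $L>\lambda$ and $k_0=\lambda+i\sqrt{L^2-\lambda^2}$. Since $u'(0)=0$ and $w'(0)=1/2$, we have $\Gamma(k_0)>\lambda$. For small $\eta>0$, the number $k=k_0-\eta$ therefore satisfies $|k|\le L$ and $\re k<\lambda<\Gamma(k)$.
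\end{proof}

The constant $K_*$ can also be seen among bounded feedback laws. There it decides whether the estimates deteriorate as the bound on $\kappa$ grows.

\begin{corollary}\label{C:Saturation}
For $K\ge0$ and $R>0$, let $\kappa_R(x)\triangleq-Kx/\max\{1,|x|/R\}$. Under Assumption \ref{A:Plant}, the bound \eqref{E:LLN} holds for each $\kappa_R$. If $K<K_*\lambda$, its constants can be chosen independently of $R$. If $K\ge K_*\lambda$, $n=2$, $f=f_\lambda$ and $\sigma=I$, then for every $x_0$, every $\eps>0$ and every sufficiently small $\delta>0$,
\[
\lim_{R\to\infty}\ \sup_{t\ge0}\BE|X_t^{\eps,\delta}-x_t|=\infty.
\]
\end{corollary}

\begin{proof}
The projection onto a ball is monotone and $1$-Lipschitz. Hence $L_{\kappa_R}\le K$, Assumption \ref{A:Loop} holds with $\lambda_0=\lambda$, and $\Gamma_{\kappa_R}=0$. This gives \eqref{E:LLN}. In Section \ref{S:Upper}, the constants in \eqref{E:LLN} depend on $\kappa$ only through $\lambda_0$, bounds on $L_\kappa$ and $|\kappa(0)|$, and the numbers $\gamma,R_1$ in \eqref{E:Gain-bound}. When $K<K_*\lambda$, these can be chosen independently of $R$, because $\Gamma(x,\kappa_R(x)+f(0))\le(K/K_*)|x|^2+|f(0)|\,|x|$.

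Now let $K\ge K_*\lambda$ and $M>|x_0|$. By Theorem \ref{T:Lower}, there is a time $t$ at which the process with feedback $-Kz$ has modulus above $M$ with probability at least $3/4$. For all large $R$, it agrees on $[0,t]$ with the process with feedback $\kappa_R$, again with probability at least $3/4$. Since $|x_t|\le|x_0|$, the latter process satisfies $\BE|X_t-x_t|\ge(M-|x_0|)/2$.
\end{proof}

\begin{remark}
Examples 3 and 4 of \cite{DS24}, which are studied there by simulation, are scalar and have $\sup f'<0$ and $\kappa'<0$. Theorem \ref{T:Upper}(b) covers both.
\end{remark}

\section{{\sc lln} and {\sc clt} Type Results: Proof of Theorem \ref{T:Upper}}\label{S:Upper}
Throughout this section, the hypotheses of Theorem \ref{T:Upper} are in force and $\eps,\delta\le1$. By H\"older's inequality it is enough to treat even integers $p\ge4$. We may also assume that $f(0)=0$, since moving the constant $f(0)$ from $f$ to $\kappa$ affects neither the equation nor the hypotheses. The theorem follows from the next two results, which are proved in Sections \ref{SS:Moment} and \ref{SS:Lemmas}.

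\begin{proposition}\label{P:Moment}
For every even $p\ge4$ there are $\delta_0,C_{\ref{P:Moment}}>0$ such that, for $\delta\le\delta_0$ and all $x_0$,
\[
\sup_{t\ge0}\BE|X_t|^p\le C_{\ref{P:Moment}}(1+|x_0|^p).
\]
\end{proposition}

\begin{lemma}\label{L:Contraction}
Let $dY_t=(A_t+e_t)\,dt+\Sigma_t\,dW_t$ be an It\^o process with $Y_0=0$ and $\ip{Y_t}{A_t}\le-\lambda_0|Y_t|^2$. Then, with a constant that depends only on $p$ and $\lambda_0$,
\[
\sup_{t\ge0}\|Y_t\|_p\le C_{\ref{L:Contraction}}\sup_{t\ge0}\big(\|e_t\|_p+\|\Sigma_t\|_p\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:Upper}]
Write $O(r)$ for a process whose $L^p$ norm is at most $C_p\,r$, uniformly in time, for every $p$ and all $\delta\le\delta_0(p)$. H\"older's inequality gives $O(r)O(r')=O(rr')$. The trajectory $x_t$ is bounded by Assumption \ref{A:Loop}. By Proposition \ref{P:Moment}, every function of $X_t$ with polynomial growth is $O(1)$.

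Put $\varrho\triangleq\eps+\delta$. By \eqref{E:SDE} and the Burkholder--Davis--Gundy inequality,
\[
\Delta_t\triangleq X_t-X_{\pi_\delta(t)}=O(\delta+\eps\sqrt\delta).
\]
Apply Lemma \ref{L:Contraction} to $X_t-x_t$, with $A_t=b(X_t)-b(x_t)$, $e_t=\kappa(X_{\pi_\delta(t)})-\kappa(X_t)$ and $\Sigma_t=\eps\sigma(X_t)$. It gives $X_t-x_t=O(\varrho)$, which is \eqref{E:LLN}.

It follows that $X_s-x_t=O(\varrho)$ uniformly for $s\in[\pi_\delta(t),t]$. Therefore
\[
\Delta_t=(t-\pi_\delta(t))\,b(x_t)+O(\delta\varrho+\eps\sqrt\delta).
\]
Now let Assumption \ref{A:Smooth} hold. The function $g_t\triangleq D\kappa(x_t)b(x_t)$ is bounded and Lipschitz in $t$. Taylor expansion about $x_t$ gives
\begin{align*}
f(X_t)+\kappa(X_{\pi_\delta(t)})-b(x_t)&=Db(x_t)(X_t-x_t)-D\kappa(x_t)\Delta_t+O(\varrho^2)\\
&=Db(x_t)(X_t-x_t)-(t-\pi_\delta(t))\,g_t+O(\varrho^2+\eps\sqrt\delta).
\end{align*}
The function $\chi_t\triangleq\int_0^t(s-\pi_\delta(s)-\delta/2)\,ds$ is $\delta$-periodic, and $|\chi_t|\le\delta^2$. By \eqref{E:Z}, the process $Y_t\triangleq X_t-x_t-\eps Z_t+\chi_tg_t$ starts at zero and satisfies
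\[
dY_t=\Big\{Db(x_t)Y_t+\frac{\cc\eps-\delta}{2}\,g_t+O(\varrho^2+\eps\sqrt\delta)\Big\}dt+O(\eps\varrho)\,dW_t.
\]
Assumption \ref{A:Loop} gives $\ip{Y_t}{Db(x_t)Y_t}\le-\lambda_0|Y_t|^2$, so Lemma \ref{L:Contraction} yields \eqref{E:CLT}.
\end{proof}

\subsection{Proof of Proposition \ref{P:Moment}}\label{SS:Moment}
We compare $X$ with the uncontrolled orbit
\[
\dot y_t=f(y_t),\qquad y_0=x_0,
\]
on a window $[0,T]$ with $T=N\delta$. The integer $N$ will be large but fixed, so the window is short and yet contains many samples. From here to the end of Section \ref{S:Upper}, constants do not depend on $x_0$. The functions $0$, $y_t$ and $y_{t+h}$ solve the same contractive equation. Hence
\begin{equation}\label{E:Mono}
t\mapsto|y_t|\quad\text{and}\quad t\mapsto|y_{t+h}-y_t|\quad\text{are nonincreasing, for every }h\ge0.
\end{equation}
Define
\[
H(x,x')\triangleq\begin{cases}|x|^{p-2}\big(-\lambda|x|^2+\ip{x}{\kappa(x')}\big)&\text{in case (a)},\\[2pt]
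-\lambda_0|x|^p+|x|^{p-1}\big(|\kappa(0)|+L_\kappa|x-x'|\big)&\text{in case (b)}.\end{cases}
\]
In both cases $|x|^{p-2}\ip{x}{f(x)+\kappa(x')}\le H(x,x')$, and
\begin{equation}\label{E:H-Lip}
|H(\xi)-H(\xi')|\le C(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|,\qquad\xi,\xi'\in\BR^{2n}.
\end{equation}
The first lemma below controls the comparison error. The second gives the decay, and it is the only step in which condition (a) or (b) is needed.

\begin{lemma}\label{L:Compare}
For $T\le1$, we have $\sup_{t\le T}\|X_t-y_t\|_p\le C_{\ref{L:Compare}}T^{1/p}(1+|x_0|)$.
\end{lemma}

\begin{lemma}\label{L:Drift}
There are $c_0,\delta_1>0$, $R_1\ge1$ and $N\in\BN$ with the following property. If $\delta\le\delta_1$, $T=N\delta$, $|x_0|\ge R_1$ and $|y_T|\ge|x_0|/2$, then
\[
\frac1T\int_0^TH(y_s,y_{\pi_\delta(s)})\,ds\le-c_0|x_0|^p.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:Moment}]
Take $N$ from Lemma \ref{L:Drift}, and let $T=N\delta\le1$. Lemma \ref{L:Compare} and \eqref{E:Mono} give
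\begin{equation}\label{E:Window}
\sup_{t\le T}\|X_t\|_p\le C(1+|x_0|).
\end{equation}
We apply It\^o's formula, and then \eqref{E:H-Lip}, H\"older's inequality and Lemma \ref{L:Compare}:
\begin{equation}\label{E:Ito}
\begin{aligned}
\BE|X_T|^p&\le|x_0|^p+p\int_0^T\BE H(X_s,X_{\pi_\delta(s)})\,ds+C\int_0^T\BE|X_s|^{p-2}\,ds\\
&\le|x_0|^p+p\int_0^TH(y_s,y_{\pi_\delta(s)})\,ds+CT\big\{T^{1/p}(1+|x_0|)^p+(1+|x_0|)^{p-2}\big\}.
\end{aligned}
\end{equation}
Choose $R_2\ge R_1$ large and $\delta_0\le\delta_1$ small, so that for $|x_0|\ge R_2$ and $\delta\le\delta_0$ the last term is at most $c_0T|x_0|^p$. We also require $C_{\ref{L:Compare}}T^{1/p}\le1/8$ and $c_0T\le1/4$. There are three cases.
\begin{itemize}
\item If $|x_0|\ge R_2$ and $|y_T|\ge|x_0|/2$, then \eqref{E:Ito} and Lemma \ref{L:Drift} give $\BE|X_T|^p\le(1-c_0T)|x_0|^p$.
\item If $|x_0|\ge R_2$ and $|y_T|<|x_0|/2$, then Lemma \ref{L:Compare} gives $\|X_T\|_p\le\frac34|x_0|$, and the same bound follows.
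\item If $|x_0|<R_2$, then \eqref{E:Ito} gives $\BE|X_T|^p\le|x_0|^p+CT$.
\end{itemize}
Thus $\BE|X_T|^p\le(1-c_0T)|x_0|^p+CT$ for every $x_0$. Since $T$ is a multiple of $\delta$, we can iterate by the Markov property and obtain $\BE|X_{jT}|^p\le|x_0|^p+C/c_0$ for all $j$. The intermediate times are covered by \eqref{E:Window}.
\end{proof}

\subsection{Proof of Lemmas \ref{L:Contraction} through \ref{L:Drift}}\label{SS:Lemmas}

\begin{proof}[Proof of Lemma \ref{L:Contraction}]
By It\^o's formula and Young's inequality, the drift of $|Y_t|^p$ is at most
\[
-p\lambda_0|Y_t|^p+p|Y_t|^{p-1}|e_t|+\tfrac{p(p-1)}2|Y_t|^{p-2}|\Sigma_t|^2\le-\lambda_0|Y_t|^p+C(|e_t|^p+|\Sigma_t|^p).
\]
Localization and Fatou's lemma give $e^{\lambda_0t}\BE|Y_t|^p\le C\int_0^te^{\lambda_0s}\BE(|e_s|^p+|\Sigma_s|^p)\,ds$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Compare}]
Let $V\triangleq X-y$. We have $\ip{V_s}{f(X_s)-f(y_s)}\le0$ and $|\kappa(X_{\pi_\delta(s)})|\le C(1+|x_0|+|V_{\pi_\delta(s)}|)$. It\^o's formula and Young's inequality therefore give
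\[
\BE|V_t|^p\le C\int_0^t\Big\{\sup_{r\le s}\BE|V_r|^p+(1+|x_0|)^p\Big\}ds.
\]
Gronwall's inequality finishes the proof.
\end{proof}

For Lemma \ref{L:Drift} we introduce
\[
\sfD(x,z)\triangleq\max_{|e|\le1}\big\{\ip{z}{e}-\Gamma(x,e)\big\}\ge0,\qquad x,z\in\BR^n.
\]
By homogeneity,
\begin{equation}\label{E:D}
\ip{z}{e}\le\Gamma(x,e)+\sfD(x,z)|e|\qquad\text{for all }e\in\BR^n.
\end{equation}
One should think of $x$ as a sample, of $z$ as the mean position over the following period, and of $e$ as the held control. Then $\Gamma(x,e)$ is the largest value of $\ip{z}{e}$ that a uniform planar rotation can produce, and $\sfD$ measures the excess over that value. The following proposition, proved in Section \ref{S:Support}, says that the excess is small on average along every contractive orbit.

\begin{proposition}\label{P:Rotation}
There is a sequence $\eta_N\to0$, depending only on $n$, with the following property. Let $y:[0,\infty)\to\BR^n$ be continuous and satisfy \eqref{E:Mono}, and let $\delta>0$. Put $y^j\triangleq y_{j\delta}$ and $\bar y^j\triangleq\delta^{-1}\int_{j\delta}^{(j+1)\delta}y_s\,ds$. Then, for every $N\in\BN$,
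\[
\frac1N\sum_{j=0}^{N-1}\sfD(y^j,\bar y^j)\le\eta_N|y_0|.
\]
\end{proposition}

\begin{proof}[Proof of Lemma \ref{L:Drift}]
On $[0,T]$ we have $|x_0|/2\le|y_s|\le|x_0|$. The constants $C$ below do not depend on $N$.

\emph{Case (a).} Fix $\gamma<\lambda$ and $R_1\ge1$ such that
\begin{equation}\label{E:Gain-bound}
\Gamma(x,\kappa(x))\le\gamma|x|^2\qquad\text{for }|x|\ge R_1/2.
\end{equation}
Since $|x_0|\ge1$, we have $|\kappa(y^j)|\le C|x_0|$. On the $j$th sampling interval, replace the scalar $|y_s|$ in $H(y_s,y^j)$ by $|y^j|$, leaving the inner product unchanged. By \eqref{E:Mono}, the error is at most $C|x_0|^{p-1}(|y^j|-|y^{j+1}|)$. These errors telescope, so
\[
\frac1T\int_0^TH(y_s,y_{\pi_\delta(s)})\,ds\le\frac1N\sum_{j=0}^{N-1}|y^j|^{p-2}\big(-\lambda|y^j|^2+\ip{\bar y^j}{\kappa(y^j)}\big)+\frac CN|x_0|^p.
\]
By \eqref{E:D} and \eqref{E:Gain-bound},
\[
\ip{\bar y^j}{\kappa(y^j)}\le\gamma|y^j|^2+C|x_0|\,\sfD(y^j,\bar y^j).
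\]
Proposition \ref{P:Rotation} now bounds the average of $H$ by
\[
\big\{-2^{-p}(\lambda-\gamma)+C\eta_N+C/N\big\}|x_0|^p.
\]
It remains to take $N$ large.

\emph{Case (b).} Let $d_j\triangleq\sup\{|y_s-y^j|:j\delta\le s\le(j+1)\delta\}$. The average of $H$ is at most
\[
-2^{-p}\lambda_0|x_0|^p+|x_0|^{p-1}\Big(|\kappa(0)|+\frac{L_\kappa}N\sum_{j=0}^{N-1}d_j\Big).
\]
A large $R_1$ absorbs the term $|\kappa(0)|$. If $f$ is globally Lipschitz, then $d_j\le C\delta|x_0|$, and we take $N=1$ and $\delta_1$ small.

If $f=-\nabla F$ with $F(0)=0$, then $F$ is convex and $0\le F(x)\le\ip{\nabla F(x)}{x}$. We recall the classical smoothing estimate for such flows \cite{Bre73}. The speed $|\dot y_t|$ is nonincreasing by \eqref{E:Mono}, so
\[
\frac{t^2}2|\dot y_t|^2\le\int_0^ts|\dot y_s|^2\,ds=-tF(y_t)+\int_0^tF(y_s)\,ds\le-\int_0^t\ip{\dot y_s}{y_s}\,ds\le\frac{|x_0|^2}2.
\]
Hence $d_j\le|x_0|/j$ for $j\ge1$, while $d_0\le2|x_0|$. Thus $\sum_{j<N}d_j\le(3+\log N)|x_0|$, and we take $N$ large.
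\end{proof}

\section{The Counterexample: Proof of Theorem \ref{T:Lower}}\label{S:Lower}
Write $f_\lambda(z)=\beta(|z|)z$, where
\[
\beta(r)\triangleq-\lambda-a(r)+i\omega(r),\qquad a\triangleq\ell^{-2},\qquad\omega\triangleq\ell\sin\ell.
\]
The proof uses three lemmas, whose proofs are given in Section \ref{SS:Lower-lemmas}. The first checks the assumptions on the drift.

\begin{lemma}\label{L:f}
The field $f_\lambda$ is real analytic and $\lambda$-contractive, $|Df_\lambda|\le C\ell$, and the second derivatives of $f_\lambda$ grow at most polynomially. Moreover, $r|\omega'(r)|\le a(r)\le1$ for all $r>0$.
\end{lemma}

By Lemma \ref{L:Curve} below, the supremum of $\re(k\,m(\cdot))$ is attained at some $\theta$ with $|\theta|\le\theta_*$. We fix this $\theta$ and put
\[
\alpha\triangleq-\lambda+\frac{i\theta}{\delta},\qquad\mu\triangleq e^{\alpha\delta}\Big(1+k\int_0^\delta e^{-\alpha s}\,ds\Big).
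\]
For the linear plant $\alpha z$ without noise, one sampling period multiplies the state by $\mu$.

\begin{lemma}\label{L:mu}
If $\Gamma(k)\ge\lambda$ and $k\ne\lambda$, then $|\mu|>1$ for all sufficiently small $\delta>0$.
\end{lemma}

Choose $\delta_0$ so that $|\mu|>1$ and $(\lambda+1+|k|)\delta\le1/4$ for all $\delta\le\delta_0$. For the rest of the section we fix $\delta\le\delta_0$ and $\eps>0$, and we allow constants to depend on them. Let $\nu\triangleq(1+|\mu|)/2>1$, and let $\BP_z$ refer to the process started at $z$. The last lemma describes one sampling period.

\begin{lemma}\label{L:Step}
There are constants $\eta,c_1,C_1>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $r\ge1$ and $|z|\le r$, then $\BP_z(|X_\delta|\ge r)\ge e^{-C_1r^2}$.
\item[(ii)] For each $z$ there is an event $E_z$, with $\BP_z(E_z^c)\le C_1e^{-c_1|z|^2}$, on which $|X_t|\ge|z|/2$ for all $t\le\delta$.
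\item[(iii)] If $|\beta-\alpha|\le\eta$ on $[|z|/2,3|z|/2]$, then $|X_\delta|\ge\nu|z|$ on $E_z$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:Lower}]
Assumptions \ref{A:Plant} and \ref{A:Smooth} follow from Lemma \ref{L:f}. Fix $A\ge1$ with $c_1A^2\ge3C_1$. Call a radius $r\ge1$ \emph{resonant} if $|\beta-\alpha|\le\eta$ on $[r/2,3Ar]$. The function $\omega=\ell\sin\ell$ takes the value $\theta/\delta$ at arbitrarily large $r$. At such $r$, Lemma \ref{L:f} and the monotonicity of $a$ give
\[
\sup_{[r/2,3Ar]}|\beta-\alpha|\le a(r/2)\big(1+\log(3A)\big),
\]
which tends to zero as $r\to\infty$. So there are arbitrarily large resonant radii.

Fix a resonant $r$. Let $J\triangleq\lceil e^{2C_1r^2}\rceil$ and $\tau\triangleq\min\{j\ge0:|X_{j\delta}|\ge r\}$. By Lemma \ref{L:Step}(i), $\tau$ is almost surely finite, and for every $z$,
\begin{equation}\label{E:Reach}
\BP_z(\tau>J)\le\big(1-e^{-C_1r^2}\big)^J\le\exp\big(-e^{C_1r^2}\big).
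\end{equation}

We next show that the process is unlikely to come back within $J+1$ periods. Let $s_j\triangleq r\min\{\nu^j,A\}$. If $|z|\ge s_j$, then on $E_z$,
\begin{equation}\label{E:Ladder}
|X_\delta|\ge s_{j+1}\qquad\text{and}\qquad\min_{t\le\delta}|X_t|\ge r/2.
\end{equation}
Indeed, the first inequality follows from Lemma \ref{L:Step}(iii) when $|z|\le2Ar$, and from Lemma \ref{L:Step}(ii) when $|z|>2Ar$. The second follows from Lemma \ref{L:Step}(ii). We apply \eqref{E:Ladder} successively at the times $(\tau+j)\delta$, $0\le j\le J$, using the strong Markov property. The probability that $|X_t|<r/2$ for some $t\in[\tau\delta,(\tau+J+1)\delta]$ is then at most
\begin{equation}\label{E:Return}
C_1\sum_{j=0}^Je^{-c_1s_j^2}\le C_1\sum_{j=0}^\infty e^{-c_1\nu^{2j}r^2}+C_1(J+1)e^{-3C_1r^2}.
\end{equation}

Let $Q(r)$ be the sum of the right sides of \eqref{E:Reach} and \eqref{E:Return}, so that $Q(r)\to0$ as $r\to\infty$. When $\tau\le J$, the interval $[\tau\delta,(\tau+J+1)\delta]$ contains $[J\delta,(J+1)\delta]$. Hence
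\[
\sup_{z\in\BC}\BP_z(|X_t|<r/2)\le Q(r)
\]
for $t\in[J\delta,(J+1)\delta]$. The bound is uniform in $z$, so the Markov property at time $\pi_\delta(t)-J\delta$ extends it to all $t\ge J\delta$. Letting $r\to\infty$ through resonant radii proves \eqref{E:Escape}.

Finally, if $\re k<\lambda$, then $b$ is $(\lambda-\re k)$-contractive and $b(0)=0$. Thus $x_t\to0$, and the last assertion follows from \eqref{E:Escape}.
\end{proof}

\subsection{Proof of Lemmas \ref{L:f} through \ref{L:Step}}\label{SS:Lower-lemmas}

\begin{proof}[Proof of Lemma \ref{L:f}]
As a function of $z$, $\ell$ is real analytic, is at least $1$, and has bounded first and second derivatives. This gives the analyticity of $f_\lambda$ and the growth of its second derivatives. From $\ell^4=2+\log(1+r^2)\ge2$ we get $0\le r\ell'\le\frac12\ell^{-3}$. Therefore
\[
r|a'|\le\ell^{-6}\le\frac a2,\qquad r|\omega'|\le\frac{1+\ell}{2\ell^3}\le a\le1.
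\]
In particular $|Df_\lambda|\le C(|\beta|+r|\beta'|)\le C\ell$. Let $|z|=r>0$ and $h=(h_1+ih_2)z/r$ with $h_1,h_2$ real. Then $Df_\lambda(z)h=\beta h+\beta'h_1z$, so
\[
\ip{h}{Df_\lambda(z)h}=-(\lambda+a)|h|^2-ra'h_1^2+r\omega'h_1h_2\le-\lambda|h|^2.
\]
Integration along segments shows that $f_\lambda$ is $\lambda$-contractive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:mu}]
The function $m$ is entire, and $|\mu|=e^{-\lambda\delta}|1+k\delta\,m(\theta+i\lambda\delta)|$. Hence, as $\delta\searrow0$,
\[
\log|\mu|=(\Gamma(k)-\lambda)\delta+\delta^2\re\Big(i\lambda k\,m'(\theta)-\tfrac12k^2m(\theta)^2\Big)+O(\delta^3).
\]
This settles the case $\Gamma(k)>\lambda$.

Suppose that $\Gamma(k)=\lambda$, and write $k\,m(\theta)=\lambda+i\zeta$ with $\zeta$ real. Since $m(\theta)=e^{-i\theta/2}u(\theta/2)$ and $u(\theta/2)>0$,
\[
k\,m'(\theta)=(\lambda+i\zeta)\Big(\rho-\frac i2\Big),\qquad\rho\triangleq\frac{u'(\theta/2)}{2u(\theta/2)}.
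\]
The real part vanishes because $\theta$ is a maximizer, so $\zeta=-2\lambda\rho$. The coefficient of $\delta^2$ is therefore
\[
\Big(\frac{\lambda^2}2-\lambda\zeta\rho\Big)-\frac{\lambda^2-\zeta^2}2=\zeta^2.
\]
If $\zeta=0$, then $u'(\theta/2)=0$. As $|\theta|\le\theta_*$, this forces $\theta=0$ and hence $k=\lambda$, which is excluded. So $\zeta^2>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Step}]
We pass to a rotating frame. For $t\le\delta$, put
\[
\phi_t\triangleq\int_0^t\omega(|X_s|)\,ds,\qquad\Lambda_t\triangleq\int_0^t\big(\lambda+a(|X_s|)\big)ds,\qquad B_t\triangleq\int_0^te^{-i\phi_s}\,dW_s.
\]
By L\'evy's characterization, $B$ is a planar Brownian motion. Let $B^*\triangleq\max_{t\le\delta}|B_t|$. The process $\widetilde X_t\triangleq e^{-i\phi_t}X_t$ has the same modulus as $X_t$, and it solves
\[
d\widetilde X_t=\big(-\dot\Lambda_t\widetilde X_t+kze^{-i\phi_t}\big)dt+\eps\,dB_t.
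\]
Solving the linear equation for $\widetilde X-\eps B$ path by path gives
\begin{equation}\label{E:Rotating}
\widetilde X_t=ze^{-\Lambda_t}\Big(1+k\int_0^te^{\Lambda_s-i\phi_s}\,ds\Big)+\eps B_t-\eps\int_0^te^{\Lambda_s-\Lambda_t}\dot\Lambda_sB_s\,ds.
\end{equation}
Since $0\le\dot\Lambda\le\lambda+1$ and $(\lambda+1+|k|)\delta\le1/4$, it follows that
\begin{equation}\label{E:Quarter}
|\widetilde X_t-z-\eps B_t|\le\tfrac14(|z|+\eps B^*),\qquad t\le\delta.
\end{equation}

For (i), consider the independent events
\[
\{4r\le\eps|B_\delta|\le5r\}\qquad\text{and}\qquad\Big\{\eps\max_{t\le\delta}|B_t-tB_\delta/\delta|\le1\Big\}.
\]
If $C_1$ is large, their intersection has probability at least $e^{-C_1r^2}$ for all $r\ge1$. On the intersection $\eps B^*\le6r$, so \eqref{E:Quarter} gives $|X_\delta|\ge4r-r-\frac74r>r$.

For (ii), let $0<\eta\le1/5$ and $E_z\triangleq\{\eps B^*\le\eta|z|\}$. The bound on $\BP_z(E_z^c)$ is the Gaussian tail estimate for $B^*$. On $E_z$, \eqref{E:Quarter} gives $|\widetilde X_t-z|\le|z|/2$. Thus $|X_t|\in[|z|/2,3|z|/2]$ for all $t\le\delta$.

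Under the hypothesis of (iii), we then have $|-\Lambda_s+i\phi_s-\alpha s|\le\eta\delta$ on $E_z$ for all $s\le\delta$. Multiply \eqref{E:Rotating} at $t=\delta$ by $e^{i\phi_\delta}$ and compare with the definition of $\mu$. This gives $|X_\delta-\mu z|\le C\eta|z|$, with $C$ independent of $\eta$ and $z$. We choose $\eta$ so that $|\mu|-C\eta\ge\nu$, and only then fix $c_1$ and $C_1$.
\end{proof}

\section{Proof of Supporting Results: Proposition \ref{P:Rotation} and Lemma \ref{L:Curve}}\label{S:Support}
Let $v\triangleq|m|^2=u^2+w^2$. We need one geometric fact about the planar curve $\theta\mapsto(u(\theta),v(\theta))$. It says that a mixture of rotation speeds is dominated by a single speed.

\begin{lemma}\label{L:Curve}
If $(U,V)$ lies in the closed convex hull of $\{(u(\theta),v(\theta)):\theta\in\BR\}$, then there is $\theta\in[0,\theta_*]$ such that $U=u(\theta)$ and $V-U^2\le w(\theta)^2$. In particular, for every $k\in\BC$, the supremum of $\re(k\,m(\cdot))$ is attained in $[-\theta_*,\theta_*]$.
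\end{lemma}

\subsection{Proof of Proposition \ref{P:Rotation}}
Let $\sfG(x,z)\triangleq(|x|^2,\ip{x}{z},|z|^2)\in\BR^3$. Let $\mathscr C$ be the closed convex cone generated by the vectors $(1,u(\theta),v(\theta))$, $\theta\in\BR$.

\begin{proof}[Proof of Proposition \ref{P:Rotation}]
The case $y_0=0$ is trivial. By rescaling time and space, we may assume that $\delta=1$ and $|y_0|=1$. Then $|y_t|\le1$ for all $t$. Put $\bar y_t\triangleq\int_0^1y_{t+s}\,ds$ and $\mathsf g(t)\triangleq\sfG(y_t,\bar y_t)$.

\emph{Step 1: $\mathsf g$ has bounded variation.} For fixed $r,s\ge0$, we have
\[
\ip{y_{t+r}}{y_{t+s}}=\tfrac12\big(|y_{t+r}|^2+|y_{t+s}|^2-|y_{t+r}-y_{t+s}|^2\big).
\]
By \eqref{E:Mono}, the three squares are monotone in $t$, and they are bounded by $1$, $1$ and $4$. So the left side has total variation at most $3$ on $[0,\infty)$. Each coordinate of $\mathsf g$ is an average of such functions. Hence the total variation of $\mathsf g$ is at most $9$.

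\emph{Step 2: $\mathsf g(j)$ is close to $\mathscr C$ on average.} Fix integers $j\ge0$ and $J\ge1$. Let $Y_t\triangleq y_t$ for $t\in[j,j+J]$ and $Y_t\triangleq0$ for all other real $t$, and put $\bar Y_t\triangleq\int_0^1Y_{t+s}\,ds$. With the convention $\widehat Y(\theta)=\int e^{i\theta t}Y_t\,dt$, the Fourier transform of $\bar Y$ is $m\widehat Y$. Plancherel's theorem gives
\[
\int_\BR\sfG(Y_t,\bar Y_t)\,dt=\frac1{2\pi}\int_\BR\big(1,u(\theta),v(\theta)\big)|\widehat Y(\theta)|^2\,d\theta\in\mathscr C.
\]
The integrand on the left equals $\mathsf g(t)$ on $[j,j+J-1]$ and vanishes outside $[j-1,j+J]$. Both it and $\mathsf g$ have norm at most $\sqrt3$. So the left side differs from $\int_j^{j+J}\mathsf g(t)\,dt$ by at most $3\sqrt3<6$. Dividing by $J$, we obtain
\[
\dist(\mathsf g(j),\mathscr C)\le\frac6J+\operatorname{Var}_{[j,j+J]}\mathsf g,
\]
where $\operatorname{Var}$ denotes total variation. Each interval $[l,l+1]$ is contained in at most $J$ of the windows $[j,j+J]$. By Step 1, the choice $J=\lceil\sqrt N\rceil$ gives
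\begin{equation}\label{E:Dist}
\frac1N\sum_{j=0}^{N-1}\dist(\mathsf g(j),\mathscr C)\le\frac6J+\frac{9J}N\le\frac{24}{\sqrt N}.
\end{equation}

\emph{Step 3: $\sfD(x,z)=0$ whenever $\sfG(x,z)\in\mathscr C$.} Since $v\le1$, such a pair satisfies $|z|\le|x|$. This settles the case $x=0$. Otherwise we may assume that $|x|=1$. Then Lemma \ref{L:Curve} applies to $(U,V)=(\ip{x}{z},|z|^2)$. It gives $\theta\ge0$ such that $z=u(\theta)x+z'$, with $z'\perp x$ and $|z'|\le w(\theta)$. The component of a vector $e$ orthogonal to $x$ has length $|x\wedge e|$. Thus, for every $e$,
\[
\ip{z}{e}\le u(\theta)\ip{x}{e}+w(\theta)|x\wedge e|\le\Gamma(x,e).
\]

\emph{Step 4: conclusion.} The functions $\sfD$ and $\dist(\sfG,\mathscr C)$ are continuous on the compact set $\{|x|\le1,\ |z|\le1\}$. Fix $\eta>0$. By Step 3, the second function is bounded away from zero on the compact subset where $\sfD\ge\eta$. Hence there is $C_\eta$, depending only on $\eta$ and $n$, such that
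\[
\sfD(x,z)\le\eta+C_\eta\dist(\sfG(x,z),\mathscr C),\qquad|x|,|z|\le1.
\]
By \eqref{E:Dist}, the proposition holds with $\eta_N\triangleq\inf_{\eta>0}(\eta+24C_\eta/\sqrt N)$, which tends to zero.
\end{proof}

\subsection{Proof of Lemma \ref{L:Curve}}
We show that the arc $0\le\theta\le\theta_*$ is the graph of a concave function, and that the rest of the curve lies below it.

\begin{proof}[Proof of Lemma \ref{L:Curve}]
The function $S(\theta)\triangleq\sin\theta-\theta\cos\theta$ is positive on $(0,\theta_*)$. Since $v(\theta)=2(1-\cos\theta)/\theta^2$, differentiation gives
\[
u'(\theta)=-\frac{S(\theta)}{\theta^2},\qquad v'(\theta)=-\frac{2(2-2\cos\theta-\theta\sin\theta)}{\theta^3}=-\frac2{\theta^3}\int_0^\theta S(s)\,ds.
\]
So $u$ maps $[0,\theta_*]$ decreasingly onto its whole range $[-1/K_*,1]$. Define a continuous function $\Phi$ on this range by $\Phi(u(\theta))=v(\theta)$ for $0\le\theta\le\theta_*$. Then
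\begin{equation}\label{E:Phi}
\Phi'(u(\theta))=2\int_0^1\frac{S(t\theta)}{S(\theta)}\,dt>0,\qquad0<\theta<\theta_*.
\end{equation}

To prove that $\Phi$ is concave, let $\psi(\theta)\triangleq\theta S'(\theta)/S(\theta)=\theta^2\sin\theta/S(\theta)$. We have
\[
\psi'(\theta)=-\frac{\theta P(\theta)}{S(\theta)^2},\qquad P(\theta)\triangleq\theta^2+\theta\sin\theta\cos\theta-2\sin^2\theta.
\]
Here $P(0)=P'(0)=0$ and $P''(\theta)=4S(\theta)\sin\theta$, so $P>0$ on $(0,\pi]$. For $\theta\ge\pi$ we have $P(\theta)\ge\theta^2-\theta/2-2>0$. Thus $\psi$ is decreasing on $(0,\theta_*)$. For $0<t<1$, it follows that
\[
\theta\frac{d}{d\theta}\log\frac{S(t\theta)}{S(\theta)}=\psi(t\theta)-\psi(\theta)>0.
\]
The integral in \eqref{E:Phi} therefore increases with $\theta$, while $u(\theta)$ decreases. So $\Phi$ is concave and increasing, and its minimum is $v(\theta_*)$.

Next let $\theta>\theta_*$, and recall that $v(\theta)=u(\theta/2)^2$. On $[\theta_*/2,\pi]$ the function $u$ is nonnegative and decreasing. On $[\pi,\infty)$ we have
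\[
|u|\le1/K_*<1/4<u(3\pi/4)<u(\theta_*/2).
\]
Hence $v(\theta)\le v(\theta_*)\le\Phi(u(\theta))$. Since $u$ and $v$ are even, the entire curve lies in the closed convex set
\[
\{(U,V):-1/K_*\le U\le1,\ V\le\Phi(U)\},
\]
and so does its closed convex hull. Given $(U,V)$ in the hull, choose $\theta\in[0,\theta_*]$ with $u(\theta)=U$. Then $V-U^2\le v(\theta)-u(\theta)^2=w(\theta)^2$.

Applied to a point $(u(\theta'),v(\theta'))$ of the curve, this gives $\theta\in[0,\theta_*]$ with $u(\theta)=u(\theta')$ and $w(\theta)\ge|w(\theta')|$. The last assertion of the lemma now follows from \eqref{E:Gamma} and compactness.
\end{proof}

\section*{Conclusions}
For contractive plants with a contractive closed loop, the boundedness and smallness conditions on the feedback in \cite{DS24} can be replaced by the single inequality $\Gamma_\kappa<\lambda$. In dimension two or more, this inequality cannot be relaxed, even to $\Gamma_\kappa\le\lambda$. The worst plants are those that look like rigid rotations on large annuli. The threshold is sharp over the class of $\lambda$-contractive plants, and it is not a necessary condition for an individual pair $(f,\kappa)$, as Theorem \ref{T:Upper}(b) shows. We have not estimated $\delta_0$, and we have not treated the state-dependent input matrix of \cite[Section 2.3]{DS24}.

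\end{document}
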